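# Gradient Decomposition without Classes: Byzantine-Robust Learning under Unknown Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Class-wise gradient aggregation protects distributed learning against Byzantine workers, but it needs a known partition of the data into classes on which the honest workers agree. We show how to decompose gradients when no such partition is known. For $n>2f$ workers, $f$ of them Byzantine, we construct a polynomial-time aggregation rule that reads one bounded single-sample gradient per worker per round. In any dimension, its average output over $T$ rounds is within $O(T^{-1/2})$ of a sample-wise convex reweighting of the honest messages. Two convergence results follow for fresh samples and bounded gradients. First, suppose each honest worker sees a common population restricted to an unknown region, which is a halfspace with a margin in a feature vector sent with the gradient. If every point lies in $f+1$ honest regions, smooth non-convex training converges on the population objective with no error floor, although the regions may define exponentially many hidden classes. Coverage by $f$ regions does not suffice. Second, for nonnegative convex losses and arbitrary honest distributions, the loss approaches at most $1/(1-\rho)$ times the optimum, where $\rho<1$ bounds the share of any $f$ honest workers in the honest density at any point. No smaller function of $\rho$ is possible.**

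***Index Terms*—Distributed Optimization, Byzantine Attack, Non-IID Data, Gradient Decomposition**

## I. Introduction

A server that trains a model on the gradients of untrusted workers has to tell malicious messages from unusual ones. With identically distributed data, robust aggregation and the use of history solve this problem [2], [3], [4]. With heterogeneous data, a bound $\zeta^2$ on the dissimilarity of local gradients is not enough: an error floor of order $(f/n)\zeta^2$ remains [5], [6], [7]. Better guarantees require more structure. A natural candidate is that the honest distributions overlap, even when their mean gradients are far apart.

Xu, Yan, Zheng and Huang [1] exploit overlap under label skew. Their scheme, DeSGD, aggregates each class separately among its holders and requires more than $f$ honest holders per class. It needs known classes with identical class-conditional distributions, and its bound retains a floor proportional to the intra-class variance. BOBA [8] also treats label skew and uses clean server data from every class. For general heterogeneity, Su and Vaidya [9] minimize a convex combination of the honest objectives in dimension one. In dimension $d$, even finding a point in the convex hull of the honest vectors requires $n>(d+1)f$ [10]. Kalai, Kalai and Zamir [11] combine distributions through pointwise order statistics of their densities, but they must be able to evaluate those densities.

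In this work, we take the decomposition of [1] to its limit and treat every possible sample as a class of its own. The server cannot know who holds a sample, and may never see the same sample twice. We show that it can instead *forecast* the holders of each message, in such a way that the forecasting errors cancel over time for all $\binom nf$ possible Byzantine sets at once. This gives three results.

- In any dimension, the rule acts like a sample-wise convex combination of the honest workers, whenever $n>2f$ and messages are bounded (Theorem 1).
- If honest workers see unknown, linearly separable regions that cover each point $f+1$ times, smooth non-convex training has no error floor (Theorem 2).
- Under pointwise overlap alone, nonnegative convex losses are minimized up to an optimal multiplicative factor (Theorems 3 and 4).

Several tools are borrowed. Replacing an untrimmed Byzantine value by two honest values that bracket it is the scalar argument of [9]. The potential argument is Blackwell's [12], in the kernel form used in defensive forecasting [13]. Asking a model only to pass prescribed tests is the viewpoint of outcome indistinguishability [14]. We also use the multiplicative update of [15] and the kernel of [16]. The main new step is Lemma 2, which expresses the bracketing arguments for all Byzantine sets through one efficiently computable feature map.

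## II. Problem Setup

### A. Threat Model

There are $n$ workers and a trusted server. An unknown, fixed set $\mathcal B$ of $f\ge1$ workers is Byzantine, and $\mathcal G=[n]\setminus\mathcal B$ is honest. The server knows $f$, and $n>2f$. Byzantine workers may collude and send anything. They see the entire history and the current honest samples, but not future samples. If fewer than $f$ workers are corrupted, the results apply to any set $\mathcal G$ of $n-f$ honest workers that meets the assumptions.

### B. Problem Formulation

In round $t$, honest worker $i$ draws one sample $\xi_t^i\sim D_i$, independently of the past. It sends $g_t^i=\nabla F(\mathbf x_t;\xi_t^i)\in\mathbb R^d$, where $F(\mathbf x;\xi)$ is the common loss. For nonsmooth losses, all workers use the same measurable choice of subgradient. We allow $D_i$ to have total mass below one. With the remaining probability the worker is silent, which counts as the zero message.

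Let $p_i$ be the density of $D_i$ with respect to a common measure $\mu$. Put $p_i=0$ for $i\in\mathcal B$, and write $p(\xi)=(p_i(\xi))_{i\in[n]}$. The server does not know these densities.

Our rule has two integer parameters $k,m$ with $f\le k<m\le n-f$. We write

$$\nu=m-k,\qquad k'=n-m,\qquad \Lambda=\frac{4n^3}{(k-f+1)\,\nu\,(k'-f+1)}. \tag{1}$$

Always $\Lambda\ge4$. If $k=f$, then $\Lambda\le 4n^3/(n-2f)$. If the three factors in the denominator are fixed fractions of $n$, then $\Lambda$ does not grow with $n$. The admissible weight vectors form the set

$$W=\Big\{w\in[0,1/\nu]^n:\ \textstyle\sum_i w_i=1,\ \ w_b=0\text{ for all }b\in\mathcal B\Big\}. \tag{2}$$

## III. The Proposed Framework

We first treat one sample whose holders have been forecast, then show how to choose the forecasts, and finally analyze training.

### A. Sample-wise Weights

A *forecast* is a probability vector $q\in\mathbb R^n$ with positive entries. It is a guess at the relative densities of the workers at one sample. Rank the workers by decreasing $q_i$, breaking ties by index. Let $\mathcal U$ contain ranks $1,\dots,k$, let $\mathcal M$ contain ranks $k+1,\dots,m$, and let $\mathcal L$ contain the remaining $k'$ ranks. The server uses the trimmed weights

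$$s(q)=\mathbf 1_{\mathcal M}/\nu .$$

For $(b,j,l)\in\mathcal M\times\mathcal U\times\mathcal L$, choose $\lambda\in[0,1]$ with $q_b=\lambda q_j+(1-\lambda)q_l$, taking $\lambda=1/2$ if $q_j=q_l$. Define

$$\alpha^{bjl}(q)=e_b-\lambda e_j-(1-\lambda)e_l .$$

For any $j$ ranked above $l$, define

$$\beta^{jl}(q)=(q_l/q_j)\,e_j-e_l .$$

For all other triples and pairs, set these vectors to zero. All of them are orthogonal to $q$ and have entries in $[-1,1]$. For the analysis only, define

$$w(q)=s(q)-\frac1\nu\sum_{b\in\mathcal M\cap\mathcal B}\ \sum_{j\in\mathcal U\setminus\mathcal B}\ \sum_{l\in\mathcal L\setminus\mathcal B}\frac{\alpha^{bjl}(q)}{|\mathcal U\setminus\mathcal B|\,|\mathcal L\setminus\mathcal B|}. \tag{3}$$

**Lemma 1.** *For every forecast $q$, we have $w(q)\in W$ and $\langle w(q),q\rangle=\langle s(q),q\rangle$.*

*Proof.* Since $k,k'\ge f$, both $|\mathcal U\setminus\mathcal B|$ and $|\mathcal L\setminus\mathcal B|$ are at least $|\mathcal M\cap\mathcal B|$. In particular, they are positive whenever $\mathcal M\cap\mathcal B\ne\emptyset$.

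Each $b\in\mathcal M\cap\mathcal B$ loses exactly its weight $1/\nu$, and the other Byzantine weights stay zero. Honest members of $\mathcal M$ keep weight $1/\nu$. An honest $j\in\mathcal U$ receives a nonnegative weight of at most $|\mathcal M\cap\mathcal B|/(\nu|\mathcal U\setminus\mathcal B|)\le1/\nu$. The same holds in $\mathcal L$. Finally, each $\alpha^{bjl}$ is orthogonal both to $\mathbf 1$ and to $q$. □

The denominators in (3) depend nonlinearly on the unknown set $\mathcal B$, and we now linearize them. For $A\subseteq[n]$, let $u_A=\mathbf 1_A/\sqrt{|A|}$, with $u_\emptyset=0$. Put $\theta=\sqrt{(f-1)/k}<1$ and

$$\varphi_k(A)=1\oplus\bigoplus_{a\ge1}\theta^{a/2}u_A^{\otimes a},\qquad\text{so that}\qquad \langle\varphi_k(A),\varphi_k(A')\rangle=\frac1{1-\theta\langle u_A,u_{A'}\rangle}. \tag{4}$$

Then $\|\varphi_k(A)\|^2\le1/(1-\theta)\le 2k/(k-f+1)$. Moreover,

$$\langle\varphi_k(A),\varphi_k(A')\rangle=\frac{k}{|A\setminus A'|}\qquad\text{if }|A|=k\text{ and }|A'|=f-1, \tag{5}$$

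because in that case $\theta\langle u_A,u_{A'}\rangle=|A\cap A'|/k$. Define $\varphi_{k'}$ in the same way, and put $\Gamma=4kk'/((k-f+1)(k'-f+1))$. Using orthonormal vectors $e_{bjl}$ and $e_{jl}$ indexed by triples and pairs of workers, define

$$\Phi_i(q)=\Big(\frac2{n\sqrt\Gamma}\sum_{b,j,l}\alpha_i^{bjl}(q)\,e_{bjl}\otimes\varphi_k(\mathcal U)\otimes\varphi_{k'}(\mathcal L)\Big)\oplus\Big(\frac1{\sqrt n}\sum_{j,l}\beta_i^{jl}(q)\,e_{jl}\Big). \tag{6}$$

This feature map does not depend on $\mathcal B$.

**Lemma 2.** *The following hold for every forecast $q$ and every worker $i$.*

1. *$\sum_j q_j\Phi_j(q)=0$.*
2. *Each of the two parts of $\Phi_i(q)$ has norm at most $1$, and is supported on the triples or pairs that contain $i$.*
3. *There is a vector $c_{\mathcal B}$, independent of $q$ and $i$, such that $\|c_{\mathcal B}\|\le\Lambda/\sqrt{6n}$ and $\langle c_{\mathcal B},\Phi_i(q)\rangle=s_i(q)-w_i(q)$.*

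*Proof.* Part 1 holds because every $\alpha^{bjl}$ and $\beta^{jl}$ is orthogonal to $q$.

For part 2, worker $i$ has a nonzero entry in at most $\max(kk',\nu k,\nu k')\le n^2/4$ triples and in at most $n-1$ pairs. Also $\|\varphi_k(\mathcal U)\otimes\varphi_{k'}(\mathcal L)\|^2\le\Gamma$.

For part 3, let $c_{\mathcal B}$ have zero pair part and triple part

$$\frac{n\sqrt\Gamma}{2\nu kk'}\sum_{b\in\mathcal B}\ \sum_{j,l\in\mathcal G}e_{bjl}\otimes\varphi_k(\mathcal B\setminus\{b\})\otimes\varphi_{k'}(\mathcal B\setminus\{b\}).$$

Only indices $b\in\mathcal M$ contribute to $\langle c_{\mathcal B},\Phi_i(q)\rangle$. For these, (5) gives the factors $k/|\mathcal U\setminus\mathcal B|$ and $k'/|\mathcal L\setminus\mathcal B|$, so the identity follows from (3).

The sum has at most $fn^2$ orthogonal terms, each of squared norm at most $\Gamma$. Since $f<n/2$,

$$\|c_{\mathcal B}\|\le\frac{n^2\sqrt f\,\Gamma}{2\nu kk'}=\frac{\Lambda\sqrt f}{2n}\le\frac\Lambda{\sqrt{6n}}.\qquad\square$$

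### B. Robust Gradient Aggregation

In round $t$ the rule receives messages $v_t^1,\dots,v_t^n$ in the unit ball of a Euclidean space and outputs $\hat v_t$. Messages outside the ball are replaced by zero. We ask for the following guarantee.

**Definition 1 (Sample-wise resilient averaging).** A rule is *$(\nu,\Lambda)$-sample-wise resilient* if, for every set $\mathcal B$ of $f$ workers, there are measurable maps $w_t$ from the unit ball to $W$ with two properties. Each $w_t$ is determined by the messages received before round $t$. For every message sequence and every $T$,

$$\Big\|\sum_{t=1}^T\Big(\hat v_t-\sum_{i\in\mathcal G}w_{t,i}(v_t^i)\,v_t^i\Big)\Big\|\le\Lambda\sqrt T. \tag{7}$$

It matters that $w_t$ is fixed before the round. Suppose a sample $\xi$ produces the message $v(\xi)$ in round $t$. Write $\mathbb E_t$ for expectation given the earlier rounds. For any bounded $h$ fixed before the round, and with silent workers contributing zero,

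$$\mathbb E_t\sum_{i\in\mathcal G}w_{t,i}(v_t^i)\,h(\xi_t^i)=\int\big\langle w_t(v(\xi)),p(\xi)\big\rangle\,h(\xi)\,d\mu(\xi). \tag{8}$$

Thus the effective training density at each point is a convex combination of the honest densities at that point.

**Algorithm 1: Sample-wise aggregation**

> **Initialize** $S_0=0$.
>
> **For** $t=1,2,\dots$, put $N_t=\lceil192\,nt\ln n\rceil$ and do the following.
>
> 1. *Forecast.* For a message $v$, let $q^1$ be uniform. For $r=1,\dots,N_t$ and all $i$, set
> $$y_i^r=\langle S_{t-1},\Phi_i(q^r)\otimes v\rangle,\qquad q_i^{r+1}=q_i^r\Big(1+\frac{y_i^r}{48nt}\Big).$$
> Let $s_t(v)$ and $\Phi_{t,i}(v)$ be the averages of $s(q^r)$ and $\Phi_i(q^r)$ over $r\le N_t$. Carry this out for each received message.
> 2. *Aggregate.* Output $\hat v_t=\sum_{i=1}^n s_{t,i}(v_t^i)\,v_t^i$.
> 3. *Record.* Set $S_t=S_{t-1}+Y_t$, where $Y_t=\sum_{i=1}^n\Phi_{t,i}(v_t^i)\otimes v_t^i$.

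The forecasts depend on the message and the past, but not on who sent the message.

**Theorem 1.** *Let $1\le f\le k<m\le n-f$. In every dimension, Algorithm 1 is $(\nu,\Lambda)$-sample-wise resilient, with $\nu$ and $\Lambda$ as in (1). Its state satisfies $\|S_t\|^2\le6nt$ for all $t$.*

*Proof.* We prove the state bound by induction. Suppose it holds at time $t-1$, and fix $v$. Put $A=\sqrt{12nt}$ and $\epsilon=1/(48nt)=1/(4A^2)$.

If $q^r$ is a forecast, Lemma 2 gives $|y_i^r|\le A$ and $\sum_iq_i^ry_i^r=0$. Since $\epsilon A\le1/2$, the vector $q^{r+1}$ is again a forecast. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$\ln n\ \ge\ \ln\frac{q_i^{N_t+1}}{q_i^1}\ \ge\ \epsilon\sum_{r\le N_t}y_i^r-\epsilon^2A^2N_t .$$

Hence, for every message $v$ and every possible sender $i$,

$$\langle S_{t-1},\Phi_{t,i}(v)\otimes v\rangle\le\frac{\ln n}{\epsilon N_t}+\epsilon A^2\le\frac12. \tag{9}$$

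Part 2 of Lemma 2 is preserved by averaging. Each triple block of $Y_t$ therefore receives contributions from at most three workers, and each pair block from at most two. The Cauchy–Schwarz inequality gives $\|Y_t\|^2\le3n+2n$. Together with (9),

$$\|S_t\|^2=\|S_{t-1}\|^2+2\langle S_{t-1},Y_t\rangle+\|Y_t\|^2\le6n(t-1)+n+5n=6nt.$$

Now let $w_t(v)$ be the average of $w(q^r)$ over $r\le N_t$. It lies in $W$ by Lemma 1 and convexity, and it depends on the history only through $S_{t-1}$. By part 3 of Lemma 2,

$$\hat v_t-\sum_{i\in\mathcal G}w_{t,i}(v_t^i)\,v_t^i=\sum_{i=1}^n\langle c_{\mathcal B},\Phi_{t,i}(v_t^i)\rangle\,v_t^i .$$

The sum of these vectors over $t\le T$ is the contraction of $S_T$ with $c_{\mathcal B}$. Its norm is at most $\|c_{\mathcal B}\|\|S_T\|\le\Lambda\sqrt T$. □

### C. Convergence Analysis and Insights

In both applications the message $v_t^i$ contains a rescaled copy of $g_t^i$, and the aggregated gradient is $\hat g_t=\sum_i s_{t,i}(v_t^i)\,g_t^i$.

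**Assumption 1 (Bounded gradients).** *$\|\nabla F(\mathbf x;\xi)\|\le G$ for all $\mathbf x$ and $\xi$.*

**Assumption 2 (Hidden regions).** *There are a probability distribution $P$, a constant $\kappa\ge1$, and regions with indicators $\chi_i$ for $i\in\mathcal G$, all unknown to the server, such that:*

1. ***Restriction:*** *$D_i(d\xi)=\kappa\,\chi_i(\xi)\,P(d\xi)$.*
2. ***Coverage:*** *$\sum_{i\in\mathcal G}\chi_i(\xi)\ge m>f$ for $P$-almost every $\xi$.*
3. ***Margin:*** *Each gradient is sent with a feature vector $\psi(\xi)$ of norm at most $1$. There are $\gamma>0$ and unknown unit vectors $\omega_i$ with $(1-2\chi_i(\xi))\langle\omega_i,\psi(\xi)\rangle\ge\gamma$ for $P$-almost every $\xi$.*

**Remark 1.** *If the regions have equal mass $1/\kappa$, no worker is ever silent. Otherwise a worker reports at a rate proportional to the mass of its region. In the experiments of [1], each worker holds three of ten classes evenly. There $P$ is the class-balanced distribution, $\kappa=10/3$, and one-hot labels give $\gamma=1/\sqrt{10}$. Coverage is then Assumption 2 of [1]. In general the regions may cut across labels. The cells of their Venn diagram act as hidden classes, and there can be exponentially many in $n$ even when $\gamma\ge n^{-1/2}$. Learning from restricted samples without an adversary is a classical selection-bias problem [17].*

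The target is $F_P(\mathbf x)=\mathbb E_{\xi\sim P}F(\mathbf x;\xi)$. Training runs in $K$ blocks of $\tau$ rounds. Within a block the model is fixed, and Algorithm 1 is run from $S_0=0$ on the messages $v=(g/G,\psi)/\sqrt2$. At the end of the block, the server moves the model by $-\bar g/(nL)$, where $\bar g=\frac1\tau\sum_t\hat g_t$ and $L$ is the smoothness constant of $F_P$. The choice $k=f$, $m=f+1$ is always valid under Assumption 2.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, the losses are differentiable, and $F_P$ is $L$-smooth with infimum $F_P^*>-\infty$. Under any attack, the models $\mathbf x^{(1)},\dots,\mathbf x^{(K)}$ of the blocks satisfy*

$$\frac1K\sum_{a=1}^K\mathbb E\|\nabla F_P(\mathbf x^{(a)})\|^2\le\frac{2nL\,[F_P(\mathbf x^{(1)})-F_P^*]}{K}+\Big(2\Lambda+\frac{10n^2}\gamma\Big)^2\frac{G^2}\tau. \tag{10}$$

*With $K=\tau=\sqrt T$, the right side is $O(T^{-1/2})$.*

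*Proof.* Set $\chi_b=0$ for $b\in\mathcal B$. Measure the error of a forecast $q$ at $\xi$ by

$$\delta(q,\xi)=\sum_{j,l\in\mathcal G}\big|\langle\beta^{jl}(q),\chi(\xi)\rangle\big|=\sum_{\substack{j,l\in\mathcal G\\ j\text{ ranked above }l}}\Big|\frac{q_l}{q_j}\chi_j(\xi)-\chi_l(\xi)\Big| .$$

*Step 1: an accurate forecast gives the sample its correct weight.* We claim that for $P$-almost every $\xi$ and every $q$,

$$0\le1-\langle w(q),\chi(\xi)\rangle\le2\delta(q,\xi). \tag{11}$$

The left inequality holds because $w(q)$ is a probability vector. For the right one, let $j$ be the highest-ranked honest worker.

If $\chi_j=0$, then some lower-ranked honest $l$ has $\chi_l=1$. So $\delta\ge1$, and (11) holds.

If $\chi_j=1$, then $|q_l/q_j-\chi_l|\le\delta$ for all $l\in\mathcal G$. By coverage, at least $m$ workers have $q_l\ge(1-\delta)q_j$. All workers of rank at most $m$ then satisfy this bound, so $\langle s(q),q\rangle\ge(1-\delta)q_j$. By Lemma 1,

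$$\langle w(q),\chi\rangle\ge\frac{\langle w(q),q\rangle}{q_j}-\delta=\frac{\langle s(q),q\rangle}{q_j}-\delta\ge1-2\delta .$$

*Step 2: the forecasts are accurate on average.* Fix a block and condition on its start. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $\delta_t(\xi)$ be the average of $\delta(q^r,\xi)$ over the forecasts of round $t$ for the message $v(\xi)$, and put

$$Z=\kappa\sum_{t\le\tau}\int\delta_t\,dP .$$

Let $\Xi=\sum_{j,l\in\mathcal G}e_{jl}\otimes(0,\omega_l)$, so that $\|\Xi\|\le n$, and let $X_t=\sqrt{2n}\,\langle\Xi,Y_t\rangle$. Byzantine messages do not enter the blocks indexed by honest pairs. With $\beta_t^{jl}(v)$ denoting the average of $\beta^{jl}(q^r)$, we therefore have

$$X_t=\sum_{i,j,l\in\mathcal G}\beta_{t,i}^{jl}(v_t^i)\,\langle\omega_l,\psi(\xi_t^i)\rangle,\qquad |X_t|\le n^2 .$$

Taking the conditional expectation gives

$$\mathbb E_tX_t=\kappa\int\sum_{j,l\in\mathcal G}\big\langle\beta_t^{jl}(v(\xi)),\chi(\xi)\big\rangle\,\langle\omega_l,\psi(\xi)\rangle\,dP(\xi).$$

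For $j$ ranked above $l$, the number $(q_l/q_j)\chi_j-\chi_l$ is nonnegative if $\chi_l=0$ and nonpositive if $\chi_l=1$. By the margin condition, $\langle\omega_l,\psi\rangle$ has the matching sign and absolute value at least $\gamma$. Hence $\sum_t\mathbb E_tX_t\ge\gamma Z$.

On the other hand, Theorem 1 gives

$$\Big|\sum_{t\le\tau}X_t\Big|\le\sqrt{2n}\,\|\Xi\|\,\|S_\tau\|\le\sqrt{12}\,n^2\sqrt\tau .$$

The martingale $\sum_t(X_t-\mathbb E_tX_t)$ has $L^2$ norm at most $n^2\sqrt\tau$. Since $Z\ge0$, it follows that

$$\|Z\|_{L^2}\le 4.5\,n^2\sqrt\tau/\gamma. \tag{12}$$

*Step 3: the block gradient is accurate.* Let $\tilde g_t=\sum_{i\in\mathcal G}w_{t,i}(v_t^i)\,g_t^i$, and split

$$\tau(\bar g-\kappa\nabla F_P)=\sum_t(\hat g_t-\tilde g_t)+\sum_t(\tilde g_t-\mathbb E_t\tilde g_t)+\sum_t(\mathbb E_t\tilde g_t-\kappa\nabla F_P).$$

By (7), the first sum has norm at most $\sqrt2\,G\Lambda\sqrt\tau$. The second is a martingale with $L^2$ norm at most $nG\sqrt\tau$. By (8) and (11), the third has norm at most $2GZ$. Using (12) and $\gamma\le1$,

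$$\|\bar g-\kappa\nabla F_P\|_{L^2}\le\big(2\Lambda+10n^2/\gamma\big)\,G/\sqrt\tau. \tag{13}$$

*Step 4: descent.* Summing the masses of the $D_i$ gives $\kappa m\le n$. The update is thus a step along $-\bar g/\kappa$ with step size $\eta=\kappa/(nL)\in[1/(nL),1/L]$. By smoothness,

$$F_P(\mathbf x^{(a+1)})\le F_P(\mathbf x^{(a)})-\frac\eta2\|\nabla F_P(\mathbf x^{(a)})\|^2+\frac\eta2\big\|\bar g/\kappa-\nabla F_P(\mathbf x^{(a)})\big\|^2 .$$

Take expectations, apply (13) with $\kappa\ge1$, sum over the blocks, and divide by $\eta K/2$. This gives (10). □

**Remark 2.** *The bound (10) does not involve the dimension or the number of hidden classes, and it tends to zero. It is consistent with the lower bounds of [5], [6], which concern the honest average under a bound on gradient dissimilarity alone. Unlike [1], we need bounded gradients rather than bounded variance.*

We next drop the regions and the features. Let the $D_i$ be arbitrary probability distributions, and let

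$$\bar F(\mathbf x)=\frac1{n-f}\sum_{i\in\mathcal G}\mathbb E_{\xi\sim D_i}F(\mathbf x;\xi).$$

Choose $f\le k<n/2$ and $m=n-k$.

**Assumption 3 (Overlap).** *There is $\rho<1$ such that, for almost every $\xi$, the $2k-f$ largest honest densities at $\xi$ sum to at most $\rho\sum_{i\in\mathcal G}p_i(\xi)$.*

Let $\mathcal X$ be a compact convex set of diameter $R>0$. Workers send only gradients. The server replaces any gradient of norm above $G$ by zero, and forms the messages

$$v_t^i=\frac1{\sqrt2\,G}\Big(g_t^i,\ \frac{\langle g_t^i,\mathbf x_t-\mathbf x_1\rangle}R\Big).$$

It runs Algorithm 1 without restarts and updates $\mathbf x_{t+1}=\Pi_{\mathcal X}(\mathbf x_t-\eta\hat g_t)$, where $\eta=R\nu/(nG\sqrt T)$.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, and the losses are nonnegative, integrable, and convex on $\mathcal X$. Under any attack, the average $\bar{\mathbf x}_T$ of $\mathbf x_1,\dots,\mathbf x_T$ satisfies*

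$$\mathbb E\bar F(\bar{\mathbf x}_T)\le\frac1{1-\rho}\Big(\min_{\mathcal X}\bar F+\frac{3\Lambda GR}{\sqrt T}\Big). \tag{14}$$

*Proof.* Let $\mathbf x^*$ minimize $\bar F$ on $\mathcal X$. Since $\|\hat g_t\|\le nG/\nu$, the regret inequality for projected gradient steps [18] gives

$$\sum_t\langle\hat g_t,\mathbf x_t-\mathbf x^*\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_t\|\hat g_t\|^2\le\frac n\nu GR\sqrt T .$$

The vector $y=\sqrt2\,G(\mathbf x_1-\mathbf x^*,R)$ has norm at most $2GR$ and satisfies $\langle v_t^i,y\rangle=\langle g_t^i,\mathbf x_t-\mathbf x^*\rangle$. Applying (7) in the direction $y$, and then convexity of the losses, we get

$$\sum_t\sum_{i\in\mathcal G}w_{t,i}(v_t^i)\big[F(\mathbf x_t;\xi_t^i)-F(\mathbf x^*;\xi_t^i)\big]\le\Big(\frac n\nu+2\Lambda\Big)GR\sqrt T. \tag{15}$$

Over $w\in W$, the quantity $\langle w,p(\xi)\rangle$ is smallest when $w$ is uniform on the $\nu$ smallest honest densities. That choice omits the $n-f-\nu=2k-f$ largest. Hence, for all $w\in W$,

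$$\frac{1-\rho}\nu\sum_{i\in\mathcal G}p_i(\xi)\le\langle w,p(\xi)\rangle\le\frac1\nu\sum_{i\in\mathcal G}p_i(\xi).$$

By (8) and nonnegativity of the losses, the $t$-th term of (15) has conditional expectation at least

$$\frac{n-f}\nu\big[(1-\rho)\bar F(\mathbf x_t)-\bar F(\mathbf x^*)\big].$$

Take expectations in (15) and apply Jensen's inequality. The claim follows because $\frac\nu{n-f}\big(\frac n\nu+2\Lambda\big)\le2+2\Lambda\le3\Lambda$. □

**Remark 3.** *For $k=f$, Assumption 3 says that no $f$ honest workers own more than a fraction $\rho$ of any point. The algorithm does not need to know $\rho$. If the honest data can be fitted with zero loss, the expected loss tends to zero for every $\rho<1$, with no further restriction on $f/n<1/2$. Under label skew in which the $n_c$ honest holders of class $c$ have equal shares of it, one can take $\rho=f/\min_c n_c$.*

### D. Implementation

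The state $S_t$ is never formed explicitly. It is a weighted sum of at most $ntN_t$ terms $\Phi_i(q)\otimes v$, and the server stores the tuples $(i,q,v)$ with their weights. By (4) and (6), the inner product of two such terms takes $O(n^2+d')$ real arithmetic operations, where $d'$ is the message dimension. Round $t$ evaluates $n^2N_t$ numbers $y_i^r$, each a sum of at most $ntN_t$ such inner products. The total cost is therefore polynomial in $n$, $d'$ and $T$, and no Byzantine set is ever enumerated. The degree of the polynomial is high, and we make no claim of practical efficiency.

## IV. Lower Bounds

The following constructions use the usual indistinguishability argument for Byzantine faults, as in [5], [9]. They show that coverage cannot be lowered, that undecomposed gradients are insufficient, and that the factor in (14) is optimal.

**Theorem 4.** *Fix $f\ge1$.*

1. ***Coverage.*** *Let $n>2f$, and weaken the coverage in Theorem 2 to $f$. Every algorithm has an instance on which its output satisfies $\mathbb E\|\nabla F_P(\mathbf x)\|^2\ge1/4$.*
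2. ***Decomposition.*** *Let $n=4f$. Every algorithm that sees only the exact local gradients $\mathbb E_{D_i}\nabla F(\mathbf x;\xi)$, at any number of points, has $\mathbb E\|\nabla F_P(\mathbf x)\|^2\ge1/9$ on an instance meeting the assumptions of Theorem 2.*
3. ***Approximation factor.*** *Let $0<\rho'<\rho<1$. For a suitable $n$, every algorithm has $\mathbb E\bar F(\mathbf x)\ge\min\bar F/(1-\rho')>0$ on an instance meeting the assumptions of Theorem 3 with $k=f$.*

*Proof.* In parts 1 and 2, each class is a single point with a value $z\in[-1,1]$, and the features are one-hot. The loss is $2\sqrt{1+x^2}-zx$. It is nonnegative and $2$-smooth, and its derivative is bounded by $3$. Every expected gradient depends on the data only through the mean of $z$.

*Part 1.* Take $\kappa=1$ and $P_\pm=\frac12\delta_0+\frac12\delta_{\pm1}$. Let $\mathcal A_+$ and $\mathcal A_-$ be disjoint groups of $f$ workers that sample from $P_+$ and $P_-$, respectively. All other workers have the region $\{0\}$. The same messages arise when $P=P_+$ and $\mathcal A_-$ is Byzantine as when $P=P_-$ and $\mathcal A_+$ is Byzantine. The two population gradients differ by $1$ everywhere. Their squares therefore average at least $1/4$ at any output.

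*Part 2.* Form four groups of $f$ workers. Take three equally likely classes with values $1,1,-1$, and give each of the three honest groups a different pair of classes. Then $\kappa=3/2$, the coverage is $2f$, and the local means are $1,0,0$. The fourth group is Byzantine and reports gradients with mean $-1$. Now negate the class values and exchange the roles of the first and fourth groups. All reports are unchanged, while the population mean moves from $1/3$ to $-1/3$. The two squared gradients average at least $1/9$ at any output.

*Part 3.* Form $J\ge3$ groups of $f$ workers. Let the sample space be $[J]$, let $\mathcal X$ be the probability simplex, and let $F(\mathbf x;\xi)=x_\xi$. Group $j$ samples from $(1-\rho')\,\mathrm{Unif}[J]+\rho'\delta_j$, whether or not it is Byzantine. The law of the output is then the same in all $J$ cases, so some $j$ has $\mathbb Ex_j\le1/J$. Let this group be Byzantine. Then

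$$\bar F(\mathbf x)=\frac{1-\rho'}J+\frac{\rho'(1-x_j)}{J-1},$$

so $\min\bar F=(1-\rho')/J$ and $\mathbb E\bar F(\mathbf x)\ge1/J$. At any point, the $f$ largest honest densities have a share of at most $(1+(J-1)\rho')/(J-1+\rho')$. This tends to $\rho'$, so it is below $\rho$ for large $J$. □

## V. Conclusion

Gradient decomposition does not require known classes. With bounded single-sample gradients and an honest majority, a polynomial-time server can match a sample-wise convex reweighting of the honest data in any dimension. This removes the error floor for smooth losses when workers see separable hidden regions that cover each point $f+1$ times. Under overlap alone, it gives the optimal factor $1/(1-\rho)$ for nonnegative convex losses. Open problems include reducing the server's cost and the dependence on $n$, and obtaining the same guarantees without revealing single-sample gradients.
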